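# Blind spots of adaptive portmanteau tests for VAR models with time-varying variance

Claude

*Autonomous unpublished manuscript*

*Abstract:* The adaptive portmanteau test of Patilea and Raïssi checks a Vector AutoRegressive (VAR) model after standardizing the residuals by a square root of their estimated time-varying variance. We ask whether this standardization can erase the serial correlation that the test is meant to find. It can, at all lags simultaneously, although the coefficients of the process are constant. For every square root rule and every dimension $d\ge2$, a single variance break makes some VARMA(1,1) process invisible, in the sense that its Bahadur slope is zero for any number of lags. For the symmetric and Cholesky roots, a single break hides nothing if the symmetrized product of the two roots is positive semidefinite, and in the bivariate case this condition is also necessary. For the symmetric root this gives the sharp, dimension-free bound $17+12\sqrt2$ on the condition numbers of the variances. Finally, for $d\ge3$ and any fitted order $p$, we construct a stable Gaussian VAR($2p+2$) process against which the feasible test is inconsistent, for every fixed number of lags and every admissible deterministic bandwidth sequence.

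*Keywords:* VAR model; Unconditional heteroscedasticity; Portmanteau tests; Consistency; Matrix square root.

## 1 Introduction

Portmanteau tests are the usual way to check the order of a VAR model (Chitturi (1974), Hosking (1980)). Their standard critical values require a constant innovation variance, which many macroeconomic series do not have (Sensier and van Dijk (2004)). Following the Adaptive Least Squares (ALS) approach of Xu and Phillips (2008), Patilea and Raïssi (2012, 2013) studied the $d$-dimensional model
$$X_t=A_1X_{t-1}+\dots+A_pX_{t-p}+u_t,\qquad u_t=H_t\epsilon_t,\tag{1.1}$$
where $H_t$ is deterministic and unknown. Their 2013 paper corrects the critical values of the test based on Ordinary Least Squares (OLS) residuals. It also introduces an ALS test, based on residuals standardized by a kernel estimate of $H_t$.

The ALS test is motivated by the equivalence of the hypotheses
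$$\mathrm{Cov}(u_t,u_{t-h})=0\qquad\text{and}\qquad \mathrm{Cov}(\epsilon_t,\epsilon_{t-h})=0.$$
This equivalence holds at each date, but a portmanteau statistic only sees averages over the dates. When $d\ge2$, a correlation of constant sign in the data can become a correlation of changing sign after standardization. Can the averages then vanish at every lag?

We show that they can, whatever square root is used. For the usual roots we find how large a single variance break must be for this to happen. We then show that the test can fail against the alternative for which it was designed, a VAR of higher order. None of this affects its validity under the null hypothesis.

The closest earlier results are in Section 7 of Patilea and Raïssi (2013). They compute Bahadur slopes for $p=0$ against VAR(1) alternatives. They prove that the ALS test is at least as efficient as the OLS tests when the variance is a scalar matrix, and they remark that this ordering need not hold in general. The phenomenon studied here cannot be seen within that class, because a VAR(1) is always detected (Proposition 2). For general locally stationary series, Bücher, Dette and Heinrichs (2023) and Bai, Dette and Wu (2025) use partial sums or local estimates of the autocovariances, which protects against cancellation over time. In our setting the averaged raw autocovariances never all vanish, so the cancellation is created by the standardization itself. We know of no earlier study of this effect.

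Section 2 describes the test and its limit under fixed alternatives. Section 3 treats a single variance break, and Section 4 establishes the inconsistency of the feasible test. Section 5 concludes. The proofs are in the Appendix.

## 2 Residual autocovariances under the alternative

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $A^{-\prime}$ for $(A^{-1})'$, and $E_{ij}=e_ie_j'$, where $(e_i)$ is the canonical basis. The observations $X_{1-p},\dots,X_T$ are generated by
$$X_t=\sum_{j\ge0}\psi_ju_{t-j},\qquad u_t=\Sigma(t/T)^{1/2}\epsilon_t,\qquad\psi_0=I_d.\tag{2.1}$$

**Assumption A1:** (i) The function $\Psi(z)=\sum_j\psi_jz^j$ is rational, and on $|z|\le1$ it has no pole and a nonzero determinant.

(ii) The function $\Sigma(\cdot)$ is Lipschitz on each of finitely many intervals that partition $(0,1]$, and its eigenvalues are bounded away from zero. For $r\le0$, $\Sigma(r)=\Sigma(0+)$.

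(iii) The $\epsilon_t$ are iid, with mean zero, variance $I_d$ and finite eighth moments.

Thus $(X_t)$ is a stable and invertible VARMA process with constant coefficients. We write $\Psi(z)^{-1}=I_d-\sum_{j\ge1}\Pi_jz^j$. The local autocovariances and the local variance are
$$\Gamma(r,h)=\sum_{j\ge0}\psi_{j+h}\Sigma(r)\psi_j'=\Gamma(r,-h)'\quad(h\ge0),\qquad V(r)=\Gamma(r,0).$$

A *rule* is any map $g$ that assigns to each positive definite $V$ a real square matrix with $g(V)g(V)'=V$. The *usual rules* are the positive definite symmetric root and the lower triangular Cholesky root. Patilea and Raïssi work with the first and mention the second as an alternative.

Their test of the order $p$ is built as follows. Let $\tilde X_{t-1}=(X_{t-1}',\dots,X_{t-p}')'$ and let $\hat u_t$ be the OLS residuals. Set
$$\check\Sigma_t=\sum_{i=1}^Tw_{ti}\hat u_i\hat u_i',\qquad \check H_t=g(\check\Sigma_t),$$
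where the weights $w_{ti}$ are proportional to $K\{(t-i)/(Tb_T)\}\mathbf 1_{\{i\ne t\}}$ and sum to one over $i$. We use one bandwidth for all the entries, so no regularization is needed.

**Assumption A2:** The kernel $K$ is a symmetric Lipschitz density supported in $[-1,1]$. The bandwidths are deterministic, with $b_T\to0$ and $Tb_T^2\to\infty$.

The ALS estimator $\hat A$ minimizes $\sum_t\|\check H_t^{-1}(X_t-A\tilde X_{t-1})\|^2$. With $\check\epsilon_t=\check H_t^{-1}(X_t-\hat A\tilde X_{t-1})$, define
$$\hat\Gamma_{ALS}(h)=T^{-1}\sum_{t=h+1}^T\check\epsilon_t\check\epsilon_{t-h}',\qquad Q_m=T\sum_{h=1}^m\|\hat\Gamma_{ALS}(h)\|^2.$$
The test rejects when $Q_m>\hat q_\alpha$. Here $\hat q_\alpha$ is the $(1-\alpha)$-quantile of a weighted sum of independent $\chi^2_1$ variables. The weights are the eigenvalues of $I_{d^2m}-\hat\Lambda\hat\Lambda_1^{-1}\hat\Lambda'$, where $\hat\Lambda_1=T^{-1}\sum_t\tilde X_{t-1}\tilde X_{t-1}'\otimes\check\Sigma_t^{-1}$ and the $h$th block row of $\hat\Lambda$ is
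$$\Big(T^{-1}\sum_t\check H_t'\otimes\check H_t^{-1}\Big)\big\{(\hat\psi_{h-1}',\dots,\hat\psi_{h-p}')\otimes I_d\big\}.$$
The $\hat\psi_j$ are the moving average coefficients of the fitted VAR, and are zero for $j<0$. When $p=0$ we have $\hat u_t=X_t$, and $\hat q_\alpha$ is a quantile of $\chi^2_{d^2m}$.

In all the situations below $\hat\Gamma_{ALS}(0)\to I_d$ in probability. The results therefore also apply to the normalized and Ljung–Box versions of $Q_m$. Until Section 4 we take $p=0$, and an *alternative* is a process satisfying A1 with $\Psi\not\equiv I_d$.

**Proposition 1.** *Let $g$ be a usual rule and $G(r)=g(V(r))$. Under A1 and A2, for every $h\ge0$,*
$$\hat\Gamma_{ALS}(h)\xrightarrow{P}R(h):=\int_0^1G(r)^{-1}\Gamma(r,h)G(r)^{-\prime}dr.\tag{2.2}$$

Hence $Q_m/T$ converges to $\sum_{h=1}^m\|R(h)\|^2$, which is the approximate slope of Bahadur (1960). For any rule, we call an alternative *invisible* if $R(h)=0$ for all $h\ge1$. An alternative that is not invisible is detected with probability tending to one once $m$ is large enough. The next result shows where invisible alternatives cannot occur.

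**Proposition 2.** *(i) Let $W(r)$ be bounded, measurable and positive definite. For every alternative, $\int_0^1W(r)\Gamma(r,h)dr\neq0$ for some $h\ge1$. For a VAR($q$) one can take $h\le q$.*

*(ii) For the usual rules, every VAR(1) alternative has $R(1)\ne0$.*

Taking $W=I_d$ shows that the OLS autocovariances miss no alternative. Taking $W$ scalar shows that, for the usual rules, nothing is invisible when $\Sigma(r)=\sigma^2(r)\Sigma_0$, and in particular when $d=1$. The difficulty in (2.2) is that matrix weights act on both sides.

**Example 2.1.** Let $\epsilon_{1t},\epsilon_{2t}$ be independent standard Gaussian white noises, and let
$$X_{1t}=\epsilon_{1t},\qquad X_{2t}=0.5X_{2,t-1}+u_{2t}-0.8u_{2,t-1},\qquad u_{2t}=\pm2\epsilon_{1t}+\epsilon_{2t},$$
where the sign changes at $T/2$. The second component is a stationary ARMA process with first autocorrelation $-3/14$. In each regime the Cholesky rule replaces it by a multiple of $X_{2t}\mp2X_{1t}$. The spectral density of this series, multiplied by $2\pi$, is
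$$\frac{0.36+|1-0.8z|^2}{|1-0.5z|^2}=1.6,\qquad|z|=1.$$
Both standardized components are therefore white noises. The only nonzero entry of $G^{-1}\Gamma(r,h)G^{-\prime}$, $h\ge1$, is the $(2,1)$ entry $\mp0.6\times0.5^{h-1}/\sqrt{1.6}$. It is about $\mp0.47$ at lag one, and it averages to zero at every lag.

## 3 The case of a single variance break

Suppose that $\Sigma(r)=\Sigma_1$ for $r\le\tau$ and $\Sigma(r)=\Sigma_2$ for $r>\tau$, with $0<\tau<1$. Let $V_1,V_2$ be the corresponding variances of the observed process, and set
$$G_i=g(V_i),\qquad J=G_1G_2'+G_2G_1'.$$

**Theorem 3.1.** *Let $g$ be a usual rule and let $V_1,V_2$ be positive definite.*

*(i) If $J$ is positive semidefinite, no single-break alternative with variances $V_1,V_2$ is invisible, whatever the dimension, the break date and the dynamics.*

*(ii) If $d=2$ and $J$ has a negative eigenvalue, then for some break date there is an invisible VARMA(1,1) alternative with variances $V_1,V_2$.*

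The condition involves only the variances of the observed series, so it can be examined without fitting a model. Consider for instance the bivariate Cholesky rule with unit variances and correlations $\rho_1,\rho_2$. The condition reads
$$(\rho_1-\rho_2)^2\le4\sqrt{(1-\rho_1^2)(1-\rho_2^2)}.\tag{3.1}$$
A change of correlation from $\rho$ to $-\rho$ can thus hide an alternative exactly when $\rho^2>1/2$.

For the symmetric rule $J$ is a Jordan product. The positivity of such products was related to condition numbers by Strang (1962). Combining his criterion with Theorem 3.1 gives a threshold that is sharp in every dimension.

**Corollary 3.1.** *Use the symmetric rule, and let $d\ge2$ and $\kappa_1,\kappa_2\ge1$. There is an invisible single-break alternative whose variances $V_i$ have condition numbers at most $\kappa_i$ if and only if*
$$(\kappa_1^{1/4}-1)(\kappa_2^{1/4}-1)>2.$$
*For $\kappa_1=\kappa_2=\kappa$ this means $\kappa>17+12\sqrt2\approx33.97$.*

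One might hope to remove the problem by a better choice of root. This is impossible, even with discontinuous rules.

**Theorem 3.2.** *For every $d\ge2$, every rule $g$ and every $\tau\in(0,1)$, there is an invisible VARMA(1,1) alternative with a single variance break at $\tau$.*

## 4 Inconsistency against underfitted VAR models

Two questions remain. First, the alternatives above have a moving average part, so the test might still detect every finite-order VAR. Second, invisibility only gives $Q_m=o_p(T)$. Smoothing across a break generally produces a bias of order $b_T$, which is larger than $T^{-1/2}$, so the test might still reject because of this bias. The next result settles both points.

**Proposition 3.** *Let $d=3$, let $g$ be a usual rule and let $0<\delta<1$. There are a matrix $\Theta=aE_{13}+cE_{32}$ with $a,c>0$, and positive definite matrices $\Sigma_1,\dots,\Sigma_N$, with the following property. The matrices*
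$$R_j=G_j^{-1}\Theta\Sigma_jG_j^{-\prime},\qquad G_j=g(\Sigma_j+\Theta\Sigma_j\Theta'),$$
*satisfy $\|R_j\|<2\delta$, and zero is an interior point of their convex hull in $\mathbb R^{3\times3}$.*

Since $\Theta^3=0$ and $\Theta^2\ne0$, the process $X_t=u_t+\Theta u_{t-\ell}$ is the stable VAR($2\ell$)
$$X_t=\Theta X_{t-\ell}-\Theta^2X_{t-2\ell}+u_t.\tag{4.1}$$
It is invisible if the variance spends suitable fractions of time at the $\Sigma_j$. So a VAR(2) can be invisible, and by Proposition 2 this order is the smallest possible. The fact that zero is an interior point also allows us to cancel the smoothing bias.

**Theorem 4.1.** *Fix a usual rule, a kernel as in A2 and a fitted order $p\ge0$.*

*(i) If $d\ge3$, there is a stable Gaussian VAR of exact order $2p+2$, with piecewise constant variance, such that*
$$\limsup_{T\to\infty}P(Q_m>\hat q_\alpha)<1\tag{4.2}$$
*for every $m>p$, every $\alpha\in(0,1)$ and every bandwidth sequence satisfying A2.*

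*(ii) If $d\ge3$ and $p=0$, then for given $m$, $\alpha$ and $\varepsilon>0$ this process can be chosen so that the left side of (4.2) is at most $\alpha+\varepsilon$.*

*(iii) If $d=2$, there is a Gaussian VARMA process satisfying A1, with smooth variance, which is not a VAR($p$) and for which (4.2) holds for every $m>p$ and $\alpha\in(0,1)$ whenever A2 holds and $Tb_T^4\to0$.*

These are fixed alternatives: neither the coefficients nor the function $\Sigma(\cdot)$ depend on $T$. For the process in (i), the OLS estimator tends to zero and the OLS residual autocovariance at lag $p+1$ tends to $\Theta\int_0^1\Sigma(r)dr\ne0$. The OLS portmanteau statistic therefore diverges at rate $T$ on the same data.

## 5 Conclusion

Standardizing residuals by a time-varying matrix can remove all their average serial correlation, and no square root of the current variance avoids this. The usual roots are safe for testing non-correlation when the variance only changes in scale, or when there is one break with $J$ positive semidefinite. Otherwise it is prudent to examine the OLS autocovariances as well, or the products $T^{-1}\sum_t\check\Sigma_t^{-1}X_tX_{t-h}'$. Products of this kind underlie the adaptive Wald tests of Patilea and Raïssi (2012). They use the variance structure, and by Proposition 2 with $W=V^{-1}$ their limits cannot all vanish under an alternative.

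The results have limits. The variance path in Theorem 4.1(i) may have many breaks and be badly conditioned, and we do not claim that it is typical of economic data. Data-driven bandwidths are not covered. We do not know whether Theorem 3.1(ii) holds for every pair of variances when $d\ge3$, or whether a bivariate VAR of finite order can be invisible for a usual rule.

## Appendix A: Proofs

The usual rules are smooth, satisfy $g(sV)=s^{1/2}g(V)$ and preserve block diagonal structure. For both of them $g(V_1)^{-1}g(V_2)$ has positive eigenvalues.

Put $n=Tb_T$. By A2, $w_{ti}=O(1/n)$ uniformly, and $w_{ti}=0$ for $|t-i|>n$. Define
$$Z_{t,h}=X_tX_{t-h}'-E(X_tX_{t-h}'),\qquad\hat V_t=\sum_iw_{ti}X_iX_i',\qquad\bar V_t=E\hat V_t.$$
The $\bar V_t$ lie in a fixed compact set of positive definite matrices. Below, $\Phi$ denotes a smooth function of two positive definite matrices whose values are linear maps on $\mathbb R^{d\times d}$.

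**Proof of Proposition 1.** For fixed $h$, deterministic linear maps $a_t$ and $k\in\{2,4\}$,
$$\Big(E\Big\|\sum_ta_t[Z_{t,h}]\Big\|^k\Big)^{1/k}\le C\Big(\sum_t\|a_t\|^2\Big)^{1/2}.\tag{A.1}$$
To see this, expand $Z_{t,h}$ using (2.1). For fixed $j,j'$ the centered products $\epsilon_{t-j}\epsilon_{t-j'}'$ are martingale differences in $t$. Apply Burkholder's inequality and sum over $j,j'$, using the geometric decay of $\psi_j$.

Taking $k=4$ gives
$$\max_t\Big\|\sum_iw_{ti}Z_{i,h}\Big\|=O_p(T^{1/4}n^{-1/2})=o_p(1).\tag{A.2}$$
In particular $\max_t\|\hat V_t-\bar V_t\|=o_p(1)$. It follows that, for fixed $h,j,j'$,
$$T^{-1}\sum_t\Phi(\hat V_t,\hat V_{t-h})[X_{t-j}X_{t-j'}']\xrightarrow{P}\int_0^1\Phi(V(r),V(r))[\Gamma(r,j'-j)]dr.\tag{A.3}$$
Indeed, (A.2) allows us to replace $\hat V$ by $\bar V$, and then (A.1) allows us to replace the products by their means. At $t=[Tr]$ the resulting terms converge at every continuity point $r$ of $\Sigma$, and dominated convergence applies. Statement (2.2) is a special case of (A.3). $\square$

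**Proof of Proposition 2.** Consider the stationary process with innovation variance $\Sigma(r)$. Taking the covariance of $X_t$ with $X_t-u_t=\sum_h\Pi_hX_{t-h}$ gives $\sum_{h\ge1}\Gamma(r,h)\Pi_h'=V(r)-\Sigma(r)$. This matrix is positive semidefinite and nonzero. Therefore
$$\sum_{h\ge1}\mathrm{tr}\Big\{\int_0^1W(r)\Gamma(r,h)dr\ \Pi_h'\Big\}>0,$$
which proves (i).

For a VAR(1), $\mathrm{vec}\,R(1)=\big(\int_0^1G'\otimes G^{-1}dr\big)\mathrm{vec}\,\Pi_1$, as in Section 7 of Patilea and Raïssi (2013). For the symmetric rule the integral is positive definite. For the Cholesky rule it is block triangular, and its diagonal blocks are triangular with positive diagonal. It is invertible in both cases. $\square$

The next lemma produces the invisible VARMA processes.

**Lemma A.1.** *Let $G(r)$ be piecewise Lipschitz with bounded inverse, and let $V=GG'$. Suppose there are a unit vector $e$, vectors $a,v$ and scalars $\lambda(r)$ such that $G(r)e=\lambda(r)a$, and such that $\beta(r)=G(r)'v/\lambda(r)$ satisfies*
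$$\int_0^1\beta(r)dr=e,\qquad\chi:=\int_0^1\|\beta(r)\|^2dr>2.$$
*Then there is a VARMA(1,1) alternative with local variance $V(r)$ for which the integrals in (2.2) vanish for all $h\ge1$. Its innovation variance is a fixed linear function of $V(r)$, and it is not a VAR of finite order.*

**Proof of Lemma A.1.** The quantity $e'\beta(r)=a'v$ is constant, hence equal to one. So $P=av'$ is idempotent. For $0<\mu<\eta<1$, put $\theta=\eta-\mu$ and
$$\Psi(z)=(I_d-\mu Pz)^{-1}(I_d-\eta Pz),\qquad\text{so that}\quad\psi_j=-\theta\mu^{j-1}P,\quad\Pi_j=-\theta\eta^{j-1}P\quad(j\ge1).$$
Let $\nu=\theta^2/(1-\mu^2)$ and $k=\nu/(1+\nu)$, and define $\Sigma=V-kPVP'$. Then $\Sigma+\nu P\Sigma P'=V$, so the local variance is $V$. Moreover
$$\Gamma(r,h)=\mu^{h-1}\{-\theta P\Sigma(r)+\mu\nu P\Sigma(r)P'\},\qquad h\ge1.$$
We have $G^{-1}PG=e\beta'$ and $G^{-1}\Sigma G^{-\prime}=I_d-k\|\beta\|^2ee'$. Substituting,
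$$G^{-1}\Gamma(r,h)G^{-\prime}=\mu^{h-1}\{\eta k\|\beta\|^2ee'-\theta e\beta'\}.$$
The integral of this matrix is $\mu^{h-1}(\eta k\chi-\theta)ee'$.

Now choose $\theta=(1-\eta^2)/\{(\chi-2)\eta\}$. Then
$$k=\frac{\theta^2}{1-\eta^2+2\eta\theta}=\frac{\theta}{\chi\eta},$$
and the integral vanishes for every $h\ge1$. As $\eta\uparrow1$, both $\theta$ and $k$ tend to zero. For $\eta$ close to one we thus have $0<\mu<\eta$ and $k\sup_r\|\beta(r)\|^2<1$, so A1 holds. $\square$

For a single break, write $\tau_1=\tau$, $\tau_2=1-\tau$ and $M=G_1^{-1}G_2$. Suppose that $Me=\lambda e$ with $\lambda$ real and $\|e\|=1$. Take $a=G_1e$, so that $\lambda(r)$ equals $1$ before the break and $\lambda$ after it. Whenever the inverse below exists, the choice $v=G_1^{-\prime}\beta_1$ gives $\int\beta=e$, with
$$\beta_1=(\tau_1I_d+\tau_2M'/\lambda)^{-1}e,\qquad\beta_2=M'\beta_1/\lambda,\qquad\chi=\tau_1\|\beta_1\|^2+\tau_2\|\beta_2\|^2.\tag{A.4}$$

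**Proof of Theorem 3.1.** Note that $M+M'=G_1^{-1}JG_1^{-\prime}$.

(i) Let $R_i(h)$ be the autocovariances of the stationary process of regime $i$, standardized by $G_i$. On the Hilbert space of square summable sequences $x=(x_j)_{j\ge1}$ of row vectors, define
$$(x\mathcal T_i)_h=\tau_i\sum_{j\ge1}x_jR_i(h-j),\qquad h\ge1.$$
By A1 the two spectral densities are bounded above and below. Hence each $\mathcal T_i$ is bounded, self-adjoint and positive, with a bounded inverse.

Suppose that the alternative is invisible. Since $R_i(0)=I_d$, we then have $\mathcal T_1+\mathcal T_2=I$. Consequently
$$\mathcal S:=\mathcal T_1\mathcal T_2^{-1}=\mathcal T_2^{-1}-I$$
is self-adjoint and positive definite.

Put $B_j=G_1^{-1}\Pi_jG_1$ and $B=(B_j)_{j\ge1}$, and let the operators act on each row. The autoregressive coefficients of the two standardized processes are $B_j$ and $M^{-1}B_jM$. By the Yule–Walker equations, the identities $\tau_1R_1(h)+\tau_2R_2(h)=0$, $h\ge1$, become
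$$B\mathcal T_1+M^{-1}(BM)\mathcal T_2=0,\qquad\text{where } BM=(B_jM)_{j\ge1}.$$
Equivalently,
$$MB\mathcal S+BM=0.\tag{A.5}$$

We finish with the classical Lyapunov argument for such equations. Since $M$ has positive eigenvalues $\lambda_k$, there is a basis of row vectors $l_1,\dots,l_d$ such that $l_kM-\lambda_kl_k$ lies in the span of $l_1,\dots,l_{k-1}$. As $B\ne0$, there is a first $k$ for which $x=l_kB\ne0$. By (A.5), $\lambda_kx\mathcal S+xM=0$. Taking the inner product with $x$ gives
$$\lambda_k\langle x\mathcal S,x\rangle+\tfrac12\sum_jx_j(M+M')x_j'=0.$$
The first term is positive and the second is nonnegative, a contradiction.

(ii) Take a unit eigenvector $e$ of $M$ as the second vector of an orthonormal basis. In this basis
$$M=\begin{pmatrix}\lambda_0&0\\x&\lambda\end{pmatrix},\qquad\lambda_0,\lambda>0,$$
and the hypothesis on $J$ means $x^2>4\lambda_0\lambda$. With $\omega=\tau_1\lambda+\tau_2\lambda_0$, formula (A.4) gives
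$$\beta_1=(-\tau_2x/\omega,\,1)',\qquad\beta_2=(\tau_1x/\omega,\,1)',\qquad\chi=1+\tau_1\tau_2x^2/\omega^2.$$
For $\tau=\lambda_0/(\lambda_0+\lambda)$ we obtain $\chi=1+x^2/(4\lambda_0\lambda)>2$, and Lemma A.1 applies. $\square$

**Proof of Corollary 3.1.** Put $k_i=\kappa_i^{1/4}$. By the Kantorovich inequality, the largest angle by which a positive definite matrix with condition number $k_i^2$ turns a vector has tangent $(k_i^2-1)/(2k_i)$. The two angles sum to at most $\pi/2$ exactly when $(k_1^2-1)(k_2^2-1)\le4k_1k_2$, that is, when $(k_1-1)(k_2-1)\le2$. In that case $x'Jx=2(G_1x)'(G_2x)\ge0$ for all $x$, and Theorem 3.1(i) applies.

Otherwise, choose two $2\times2$ positive definite matrices with condition numbers $k_i^2$ that turn the same vector by their largest angles in opposite directions. Then $J$ has a negative eigenvalue, and Theorem 3.1(ii) applies. For $d>2$, append independent serially uncorrelated components whose variance in regime $i$ is an eigenvalue of $V_i$. $\square$

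**Proof of Theorem 3.2.** Choose $y$ with $y'e_1=1$ and $\tau_2\|y\|^2>2$, which is possible because $d\ge2$. The matrices $L_s=I_d+(s-1)e_1y'$, $s>0$, satisfy $L_sL_{s'}=L_{ss'}$. Write $g(L_sL_s')=L_sO_s$, with $O_s$ orthogonal. By compactness there is a sequence $(s_j)$ such that $O_{s_j}\to O$ and $s_{j+1}/s_j\to\infty$.

Take the variances $L_sL_s'$ with $s=s_j$ before the break and $s=s_{j+1}$ after it. The corresponding matrices $M_j$ satisfy
$$\frac{s_j}{s_{j+1}}M_j=\frac{s_j}{s_{j+1}}O_{s_j}'L_{s_{j+1}/s_j}O_{s_{j+1}}\longrightarrow\tilde e\tilde y',\qquad\tilde e=O'e_1,\quad\tilde y=O'y.$$
The limit has the simple eigenvalue one. For large $j$, the matrix $M_j$ therefore has a real eigenvalue $\lambda_j$ with $M_j/\lambda_j\to\tilde e\tilde y'$, and an associated unit eigenvector tending to $\tilde e$.

The matrix $\tau_1I_d+\tau_2\tilde y\tilde e'$ is invertible. Passing to the limit in (A.4) gives $\beta_1\to(\tilde e-\tau_2\tilde y)/\tau_1$ and $\beta_2\to\tilde y$. Thus $\chi>2$ for large $j$, and Lemma A.1 applies. $\square$

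**Proof of Proposition 3.** Let $\Theta^3=0$, let $V$ be positive definite, and put $G=g(V)$ and $Y=G^{-1}\Theta G$. The equation $\Sigma+\Theta\Sigma\Theta'=V$ has the solution
$$\Sigma=G(I_3-YY'+Y^2Y^{2\prime})G',$$
which is positive definite if $\|Y\|<1$. For this solution,
$$G^{-1}\Theta\Sigma G^{-\prime}=Y-Y^2Y'=:\mathcal R(Y).$$
If $\|Y\|<\delta$, then $\|\mathcal R(Y)\|<2\delta$.

*The Cholesky rule.* Take $\Theta_0=E_{13}+E_{32}$. Write $G$ as a positive diagonal matrix times the unit lower triangular matrix with entries $x,y,s$ in positions $(2,1),(3,1),(3,2)$. Then
$$Y=a\,fv'+c\,e_3(x,1,0),\qquad f=(1,-x,xs-y)',\quad v=(y,s,1)',$$
where $a,c>0$ and $x,y,s\in\mathbb R$ are arbitrary. Note that $v'f=0$.

Suppose that zero is not interior to the convex hull of the $\mathcal R(Y)$ with $Y$ of this form and $\|Y\|<\delta$. Then some $\Xi\ne0$ satisfies $\mathrm{tr}\{\Xi'\mathcal R(Y)\}\ge0$ for all such $Y$.

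Taking $a$ small and letting $c\to0$ gives $f'\Xi v\ge0$ for all $x,y,s$. This expression is affine in $x$, so its slope $(0,-1,s)\,\Xi\,(y,s,1)'$ vanishes identically. Hence
$$\Xi_{21}=\Xi_{23}=\Xi_{31}=\Xi_{32}=0,\qquad\Xi_{22}=\Xi_{33}.$$
What remains is $(\Xi_{11}-\Xi_{33})y+\Xi_{12}s+\Xi_{13}\ge0$ for all $y,s$. Therefore $\Xi=\xi_0I_3+\xi_1E_{13}$ with $\xi_1\ge0$.

Next take $x=0$ and $s=\sigma/a$, and put $k=Ye_2=(\sigma,0,c-\sigma y)'$. Then $Y^2=ac\,fe_2'$, $\mathrm{tr}\,Y=0$ and $Y_{13}=a$, so that
$$a^{-1}\mathrm{tr}\{\Xi'\mathcal R(Y)\}=\xi_1(1-ck_3)-\xi_0\,c\,f'k.\tag{A.6}$$
The right side does not depend on $a$, and $Y\to ke_2'$ as $a\to0$. So (A.6) is nonnegative whenever $\|k\|<\delta$. We use this twice.

- With $\sigma=0$ and $c=\delta/2$, it gives $\xi_1(1-c^2)+\xi_0c^2y\ge0$ for all $y$. Hence $\xi_0=0$.
- With $\sigma=\delta/2$ and $y=c/\sigma-1$, it gives $\xi_1(1-c\delta/2)\ge0$ for all $c>0$. Hence $\xi_1=0$.

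This contradicts $\Xi\ne0$. Thus zero is interior to the convex hull, and so to the convex hull of finitely many points $\mathcal R(Y_j)$, where $Y_j=L_j^{-1}\Theta_0L_j$ and the $L_j$ are Cholesky factors.

*The symmetric rule.* Let $D=\mathrm{diag}(1,\varepsilon,\varepsilon^2)$, $\Theta=D\Theta_0D^{-1}$ and $V_j=DL_jL_j'D$. Write $V_j^{1/2}=DL_jO_j$ with $O_j$ orthogonal. Symmetry gives $(L_jO_j)_{ik}=\varepsilon^{k-i}(L_jO_j)_{ki}$ for $i<k$, and the diagonal of $L_jO_j$ is positive.

As $\varepsilon\to0$, every limit point of $L_jO_j$ is therefore a lower triangular root of $L_jL_j'$ with nonnegative diagonal, so it equals $L_j$. Thus $O_j\to I_3$, and $V_j^{-1/2}\Theta V_j^{1/2}=O_j'Y_jO_j\to Y_j$. Zero remains an interior point for small $\varepsilon$. $\square$

Two more lemmas are needed for Theorem 4.1. In both, A1 and A2 hold and the $\epsilon_t$ are Gaussian.

**Lemma A.2.** *Fix $h\ge1$. Let $C_t=E(X_tX_{t-h}')$ and $\Phi_t=\Phi(\bar V_t,\bar V_{t-h})$. Let $\dot\Phi_t$ be the differential of $\Phi$ at that point, applied to $(\hat V_t-\bar V_t,\hat V_{t-h}-\bar V_{t-h})$. Then*
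$$T^{-1/2}\sum_t\big\{\Phi(\hat V_t,\hat V_{t-h})[X_tX_{t-h}']-\Phi_t[C_t]\big\}=T^{-1/2}\sum_t\big\{\Phi_t[Z_{t,h}]+\dot\Phi_t[C_t]\big\}+o_p(1).\tag{A.7}$$
*For any finite family of such sums, every subsequence has a further subsequence along which they converge jointly to a centered Gaussian law.*

**Proof of Lemma A.2.** By (A.2), a Taylor expansion is valid for all $t$ with probability tending to one. By (A.1), its remainder contributes $O_p(T^{1/2}/n)=o_p(1)$.

The other omitted term is $T^{-1/2}\sum_t\dot\Phi_t[Z_{t,h}]$. Each of its entries is a finite sum of terms $T^{-1/2}\sum_{t,i}c_{ti}\zeta_i\xi_t$. Here $\zeta_i$ and $\xi_t$ are entries of $Z_{i,0}$ and $Z_{t,h}$, $c_{ti}=O(1/n)$, and $c_{ti}=0$ for $|t-i|>n+h$.

The covariances of $(X_t)$ decay geometrically. By Isserlis' formula, the second and fourth order cumulants of the $\zeta$'s and $\xi$'s are then absolutely summable, uniformly when one index is fixed. So the mean of such a term is $O(T^{1/2}/n)$. Its variance consists of two sums of products of covariances and one sum of fourth cumulants, and is $O(T^{-1}\cdot Tn\cdot n^{-2})=O(1/n)$. This proves (A.7).

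The sums $\sum_tw_{ti}$ are bounded. Hence any linear combination of the leading terms in (A.7) is a centered quadratic form in the observations, with a band matrix whose entries are $O(T^{-1/2})$. The covariance matrix of the observations has bounded operator norm. The form is therefore distributed as $\sum_i\lambda_i(U_i^2-1)$, with independent standard normal $U_i$, $\max_i|\lambda_i|=O(T^{-1/2})$ and $\sum_i\lambda_i^2=O(1)$. It is asymptotically normal along any subsequence on which the variances converge, and the Cramér–Wold device completes the proof. $\square$

**Lemma A.3.** *Let $g$ be a usual rule. Suppose that $\Psi$ is a function of $z^{p+1}$ and that, for every $h\ge1$,*
$$B_T(h):=T^{-1}\sum_{t=h+1}^Tg(\bar V_t)^{-1}E(X_tX_{t-h}')g(\bar V_{t-h})^{-\prime}=o(T^{-1/2}).$$
*Then (4.2) holds for all $m>p$ and $\alpha\in(0,1)$.*

**Proof of Lemma A.3.** If $p=0$ there is no parameter to estimate and $\check\Sigma_t=\hat V_t$. If $p\ge1$, we have $E(X_tX_{t-j}')=0$ for $1\le j\le p$. By (A.1) and (A.3), the OLS estimator is then $O_p(T^{-1/2})$. Expanding $\hat u_i\hat u_i'$ and using (A.2) gives $\max_t\|\check\Sigma_t-\hat V_t\|=o_p(T^{-1/2})$. We may thus replace $\check\Sigma_t$ by $\hat V_t$ throughout.

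By (A.3), $\hat\Lambda_1\to\Lambda_1=I_p\otimes\int V\otimes V^{-1}dr$, and
$$T^{1/2}\mathrm{vec}\,\hat A=\Lambda_1^{-1}\mathrm{vec}\Big(T^{-1/2}\sum_t\hat V_t^{-1}X_t\tilde X_{t-1}'\Big)+o_p(1).$$
The sum is covered by Lemma A.2 with $C_t=0$. Moreover,
$$\hat\Gamma_{ALS}(h)=T^{-1}\sum_tg(\hat V_t)^{-1}X_tX_{t-h}'g(\hat V_{t-h})^{-\prime}+\mathcal L_h[\hat A]+o_p(T^{-1/2}),$$
where $\mathcal L_h$ is a constant linear map, obtained from (A.3). By Lemma A.2 and the assumption on $B_T$, every subsequence has a further subsequence along which $Q_m$ converges in law to $\|\mathcal N\|^2$, with $\mathcal N$ centered Gaussian.

It remains to bound the critical value. Since $\hat A\to0$, the weights converge to the eigenvalues of
$$\mathrm{diag}\Big\{I_p\otimes\Big(I_{d^2}-L\Big(\int V\otimes V^{-1}dr\Big)^{-1}L'\Big),\ I_{d^2(m-p)}\Big\},\qquad L=\int G'\otimes G^{-1}dr.$$
These eigenvalues are nonnegative, because $L'L\le\int V\otimes V^{-1}dr$ by Jensen's inequality. As $m>p$, the critical value converges to a positive constant. A centered Gaussian law gives positive mass to every ball around zero, and (4.2) follows. $\square$

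**Proof of Theorem 4.1.** Put $\ell=p+1$.

(i) It suffices to make $B_T$ negligible for $d=3$, since appending independent Gaussian white noises only borders $B_T$ with zeros. Take the process (4.1) and the matrices of Proposition 3. There are weights $\tau_j>0$ with $\sum_j\tau_j=1$ and $\sum_j\tau_jR_j=0$. Let $\Sigma(r)=\Sigma_j$ on consecutive intervals of lengths $\tau_j$. Then $R(\ell)=0$, and $B_T(h)=0$ for $h\ne\ell$.

We first compute $B_T(\ell)$. Let $F$ be the distribution function of $K$. Consider a break at $r_0$, from $(\Sigma_-,V_-)$ to $(\Sigma_+,V_+)$. For $x=(t-Tr_0)/n$ bounded, Riemann sums give
$$\bar V_t=\{1-F(x)\}V_-+F(x)V_++O(1/n)=:\tilde V(x)+O(1/n).$$
At distance more than $n+\ell$ from all the breaks, $\bar V_t=V(t/T)$ exactly. Therefore
$$B_T(\ell)=R(\ell)+b_T\sum_{\text{breaks}}\Delta(\Sigma_-,\Sigma_+)+O(1/T),\tag{A.8}$$
where
$$\Delta(\Sigma_-,\Sigma_+)=\int_{-1}^1\big\{g(\tilde V(x))^{-1}\Theta\Sigma_\pm g(\tilde V(x))^{-\prime}-g(V_\pm)^{-1}\Theta\Sigma_\pm g(V_\pm)^{-\prime}\big\}dx$$
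and $\pm$ is the sign of $x$. The matrix $\Delta$ does not depend on the bandwidth. It is unchanged when both of its arguments are multiplied by the same positive scalar.

For a break in scale only, with ratio $s\ge1$, we obtain $\Delta(\Sigma_j,s\Sigma_j)=\varphi(s)R_j$, where by the symmetry of $K$
$$\varphi(s)=(s-1)\int_0^1(1-F)\Big\{\frac1{1+(s-1)F}-\frac1{1+(s-1)(1-F)}\Big\}dx.$$
This function is continuous, with $\varphi(1)=0$ and $\varphi(s)<0$ for $s>1$. Hence every nonpositive number is a finite sum of values of $\varphi$.

Now multiply the whole variance path by $s$ from some new date inside the $j$th interval onwards. This changes neither $R(\ell)$ nor the contribution of any existing break, and it adds $\varphi(s)R_j$ to the sum in (A.8). Because zero is interior to the convex hull of the $R_j$, the original sum can be written as $\sum_jc_jR_j$ with $c_j\ge0$. Finitely many scale breaks therefore cancel it exactly. For the resulting path, $B_T(\ell)=O(1/T)$ for every bandwidth sequence in A2, and Lemma A.3 applies.

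(ii) Let $p=0$ and keep this process. Collect the leading terms of (A.7) according to the date of the $Z$'s. By (A.1), the $O(n)$ dates near the breaks and the ends of the sample contribute $o_p(1)$. At the other dates the column sums of the kernel weights equal one.

Within a regime with root $G$, put $x_t=G^{-1}X_t$. This is a 1-dependent stationary Gaussian sequence, with variance $I_d$ and first autocovariance $R_j$ (bordered with zeros if $d>3$). The term of date $t$ and lag $h$ is
$$x_tx_{t-h}'-\mathbf 1_{\{h=1\}}(R_j+D_tR_j+R_jD_t'),\tag{A.9}$$
where $GD_t$ is the differential of $g$ at $GG'$ in the direction $X_tX_t'-GG'$.

Differentiating $g(V)g(V)'=V$ gives $D_t+D_t'=x_tx_t'-I_d$. For the Cholesky rule $D_t$ is lower triangular. For the symmetric rule $GD_t$ is symmetric, so in an eigenbasis of $G$ the entries $(i,k)$ and $(k,i)$ of $D_t$ have the same sign. In both cases $\|D_t\|\le\|x_tx_t'-I_d\|$, whatever $G$ is.

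Since $\|R_j\|<2\delta$, the long-run covariance matrix of (A.9), for $1\le h\le m$, is $I_{d^2m}+O(\delta)$, with a constant depending only on $d$ and $m$. The covariance matrix of the Gaussian limit is an average of these matrices over the regimes. So the limiting rejection probability tends to $\alpha$ as $\delta\to0$.

(iii) By (3.1) or the proof of Corollary 3.1, there are roots $G_1,G_2$ for which $J$ has a negative eigenvalue. Take $e,\lambda,\tau$ as in the proof of Theorem 3.1(ii). Let $s(r)\in[0,1]$ be smooth, equal to zero near $r=0$ and to one near $r=1$. Put $G(r)=\{1-s(r)\}G_1+s(r)G_2$. The range of a usual rule is convex, so $G=g(GG')$. Also
$$G(r)e=\{1-s(r)+s(r)\lambda\}G_1e.$$

If $s$ is close enough to $\mathbf 1_{(\tau,1]}$ in $L^1$, then by continuity the linear equation $\int\beta=e$ has a solution $v$, and $\chi>2$. Lemma A.1 gives an invisible alternative whose variance is smooth and is constant near the ends of the sample. Replacing $z$ by $z^\ell$ preserves $V$ and invisibility.

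Uniformly in $t$, we have $E(X_tX_{t-h}')=\Gamma(t/T,h)+O(1/T)$. By the symmetry of $K$, we also have $\bar V_t=V(t/T)+O(b_T^2+1/T)$. Hence $B_T(h)=O(b_T^2+1/T)=o(T^{-1/2})$, and Lemma A.3 applies. $\square$
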